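\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\far}{far}

\begin{document}

\title{The number of bits needed to keep the value of unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner of projections over $\{0,1\}^n$ that knows nothing about the unlabeled
distribution can need $\Theta(\log n)$ times as many labeled examples as a
learner that knows it exactly. We determine what remains of this gap when the
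first learner receives $b$ arbitrary bits of advice about the distribution.
Allowing it a constant factor in the accuracy $\epsilon$, the gap is
$$
\Theta\left(1+\frac{\log(2+n/(b+1))}{1+\epsilon\log(2+b/\log n)}\right)
$$
for all $n$, $b$ and $\epsilon\le 1/64$, and no class of $n$ concepts has a gap
of larger order. In particular, for $\epsilon\le 1/\log n$ the whole gap survives
$n^{0.99}$ bits of advice, and $\Theta(n)$ bits are necessary and sufficient to
make it constant.

For constant $\epsilon$ and classes of Vapnik-Chervonenkis dimension $d$ over a
domain $\X$, we show that a constant gap can require $\Omega(d\log|\X|)$ bits,
which is the cost of storing an unlabeled sample verbatim. For hyperplanes in
$\R^d$, the gap stays $\Theta(d)$ with any finite amount of advice.
\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{BI91} showed how to learn a concept class under a known distribution:
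build a cover of the class for that distribution, and pick the member of the
cover that fits the labeled sample best. \citet{GPS19} showed that no single
algorithm can replace this collection of algorithms. For projections over
$\{0,1\}^n$, each distribution-independent algorithm loses a factor
$\Omega(\log n)$ in labeled examples under some distribution. They call this gap
the \emph{value of unlabeled data}. The size of the gap cannot be improved, since
at constant accuracy it is $O(d)$ for every class of Vapnik-Chervonenkis (VC)
dimension $d$ \citep{DSS13}.

As Golovnev, P\'al and Sz\"or\'enyi point out, the two sides of their comparison
are one algorithm and an uncountable family of algorithms, one for each
distribution. We ask how large the first side can be made before the lower bound
breaks. Consider a family of $2^b$ algorithms, of which the best one is used for
each distribution. This is the same as one algorithm that receives $b$ bits of
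\emph{advice} about the distribution. It models any method that first
condenses the unlabeled data into a $b$-bit summary, such as a pretrained model,
and then learns from the summary and the labeled examples.

At constant accuracy, the best of $2^b$ hypotheses can be selected with $O(b)$
held-out examples. The known lower bound therefore tolerates a small multiple of
$\log n$ bits. The distributions used to prove it tolerate no more than that:
there are only $n$ of them, so $\lceil\log n\rceil$ bits name the distribution.

In this paper we show that the lower bound extends to exponentially more advice,
and we find where it ends. For projections we determine the gap up to an absolute
constant factor, for all $n$, $b$ and $\epsilon\le1/64$
(Theorem~\ref{theorem:projections}). At constant accuracy, reducing the gap to
$g$ takes $n^{\Theta(1/g)}\log n$ bits, for $g$ between a large constant and a
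small multiple of $\log n$. At accuracy $1/\log n$, a family of $2^{n^{0.99}}$
algorithms has the same gap as a single algorithm, up to a constant factor. The
matching upper bound holds for every class of $n$ concepts. It shows that $n$
bits give a constant gap, however small $\epsilon$ is.

For general classes, the necessary advice is not bounded by any function of the
VC dimension. At constant accuracy one can always store $O(d)$ unlabeled points,
which takes $O(d\log|\X|)$ bits. We give explicit classes for which this is
optimal (Theorem~\ref{theorem:polynomials}). For hyperplanes in $\R^d$, every
finite family of algorithms has gap $\Omega(d)$, while a countable family has
constant gap (Section~\ref{section:hyperplanes}). Table~\ref{table:gaps} collects
these results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Class & Accuracy $\epsilon$ & Advice $b$ & Order of the gap \\
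\hline
Projections & constant & any & $1+\log n/\log(2+b/\log n)$ \\
Projections & at most $1/\log n$ & any & $\log(2+n/(b+1))$ \\
Polynomials & constant & at most $\frac{1}{50}d\log|\X|$ & $d/\log(2+b/\log|C|)$ \\
Polynomials & constant & at least $\kappa\, d\log|\X|$ & $1$ \\
Hyperplanes in $\R^d$ & constant & any & $d$ \\
\hline
\end{tabular}
\caption{\small The gap that remains with $b$ bits of advice. Each entry is both
an upper and a lower bound. Here $C$ is the class, $\X$ is its domain, and
$\kappa$ depends only on $\epsilon$. The bound of \citet{GPS19} corresponds to
$b=0$ in the first row.}
\label{table:gaps}
\end{table}

Section~\ref{section:related-work} discusses earlier work, and
Section~\ref{section:preliminaries} defines the gap and lists the tools we use.
Sections~\ref{section:projections}, \ref{section:polynomials}
and~\ref{section:hyperplanes} prove the lower bounds for the three classes. The
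upper bounds are proved in Appendices~\ref{section:covers}
and~\ref{section:priors}.

\section{Related work}
\label{section:related-work}

\citet{BLP08} began the comparison of learning with and without knowledge of the
unlabeled distribution. \citet{DS11} studied \emph{smart} learners, which compete
with the best distribution-dependent learner without knowing the distribution.
Building on an example of \citet{DKRZ94}, \citet{DSS13} proved that the gap for
projections is unbounded, and \citet{GPS19} found its order. The distributions of
\citet{GPS19} are the building block of our lower bound for projections.

Later work has changed the question in other ways. \citet{Gopfert19} ask when
unlabeled data improve the minimax rate. \citet{HKLM23} compare learning under a
family of distributions with several forms of estimating the distribution.
\citet{DP26a,DP26b} compete only with guarantees that can be certified from
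unlabeled data, and show that a quadratic increase in the number of examples, or
of unlabeled examples alone, is then enough. These papers count examples. We are
not aware of earlier bounds on the number of bits about the distribution that a
learner has to keep.

\citet{LMTU16} and \citet{Price14} proved that a random sample is an essentially
optimal sketch for answering itemset frequency queries.
Theorem~\ref{theorem:polynomials} has a similar message, but their bounds do not
apply to our problem. A learner does not have to estimate any frequency, and its
labeled sample gives it fresh information about the distribution.

\citet{ADDST25} study learners that know the distribution and sample from the
posterior of a suitable prior. Our upper bound starts from a learner of this
kind. We prove the version we need in Lemma~\ref{lemma:prior} and then compress
the prior. We credit other standard techniques where we use them.

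\section{Preliminaries}
\label{section:preliminaries}

We write $\log$ for the logarithm to base $2$. A \emph{concept class} over a
domain $\X$ is a set $C\subseteq\{0,1\}^\X$. For a distribution $P$ over $\X$, let
$d_P(f,g)=\Pr_{X\sim P}[f(X)\ne g(X)]$. A set of functions is a
\emph{$\gamma$-cover} if every concept is within distance $\gamma$ of one of
them. An \emph{algorithm} maps a labeled sample and an independent random seed to
a function $\X\to\{0,1\}$, which need not lie in $C$. Over $\R^d$, we assume that
the prediction is a Borel function of the sample, the seed and the test point.

Let $m(A,C,P,\epsilon)$ be the least positive integer $m$ with the following
property, or $\infty$ if there is none. For every $m'\ge m$ and every target
$c\in C$, when $A$ receives $m'$ independent points from $P$ labeled by $c$, its
output is within distance $\epsilon$ of $c$ with probability at least $9/10$. (We
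require success for all $m'\ge m$ so that the sample size cannot itself carry
advice.) The sample complexity with knowledge of the distribution is
$$
m^*(C,P,\epsilon)=\min_A m(A,C,P,\epsilon)\;.
$$
For an integer $b\ge0$, the \emph{gap with $b$ bits of advice}, denoted
$\Gamma_b(C,\epsilon)$, is the infimum of all $g\ge1$ for which some family $\A$
of at most $2^b$ algorithms satisfies
$$
\min_{A\in\A} m(A,C,P,4\epsilon)\le g\cdot m^*(C,P,\epsilon)
\qquad\text{for every distribution $P$.}
$$
The factor $4$ in the accuracy makes the lower bounds stronger. Our upper bounds
use it, as the no-gap theorem of \citet{GPS19} uses a factor $2$.

We need three tools. The first is the guarantee for empirical risk minimization
(ERM) over a finite set. A proof with these constants is in
\citet[Appendix~B]{GPS19}. The second is the list form of Fano's inequality. The
third lets us duplicate coordinates.

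\begin{theorem}[Benedek-Itai]
\label{theorem:erm}
Let $H$ be a finite set of functions, one of which is within distance $\gamma/2$
of the target. Given at least $48(\ln|H|+\ln(1/\delta))/\gamma$ labeled examples,
ERM over $H$ returns a function within distance $\gamma$ of the target with
probability at least $1-\delta$.
\end{theorem}

\begin{proposition}[Fano's inequality for lists]
\label{proposition:fano}
Let $U$ be uniform on a finite set $F$. Let $\Lambda\subseteq F$ be determined by
a random variable $W$, and suppose that $|\Lambda|\le2^{-R}|F|$ always. If
$\Pr[U\in\Lambda]\ge\beta\ge0$, then $I(U;W)\ge\beta R-1$.
\end{proposition}

\begin{proof}
We may assume $R\ge0$. Revealing whether $U\in\Lambda$ costs at most one bit, so
$H(U\mid W)\le1+\log|F|-R\Pr[U\in\Lambda]$.
\end{proof}

\begin{proposition}[Padding]
\label{proposition:padding}
Let $C$ and $C'$ be classes over finite domains $\X$ and $\X'$. If an injection
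$\iota:\X\to\X'$ satisfies $\{c'\circ\iota:c'\in C'\}=C$, then
$\Gamma_b(C',\epsilon)\ge\Gamma_b(C,\epsilon)$.
\end{proposition}

\begin{proof}
Identify $\X$ with its image. Under distributions supported on $\X$, learning
$C'$ and learning $C$ are the same problem.
\end{proof}

We also use two standard facts about mutual information \citep{CT06}. First,
$I(U;W)$ is at most the average Kullback-Leibler divergence of the law of $W$
given $U$ from any fixed reference law. Second,
$\sum_jI(U_j;W)\le I(U_1,\dots,U_s;W)$ when $U_1,\dots,U_s$ are independent.

\section{Projections}
\label{section:projections}

Let $C_n$ be the class of the $n$ projections $x\mapsto x[i]$ over $\{0,1\}^n$.

\begin{theorem}[Gap for projections]
\label{theorem:projections}
Let $n\ge2$, $b\ge0$ and $\epsilon\in(0,\frac1{64}]$. Put
$$
\ell=\log\left(2+\frac{n}{b+1}\right)\qquad\text{and}\qquad
L=\log\left(2+\frac{b}{\log n}\right)\;.
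$$
Then, with absolute implied constants,
$$
\Gamma_b(C_n,\epsilon)=\Theta\left(1+\frac{\ell}{1+\epsilon L}\right)\;.
$$
The upper bound holds for every class of $n$ concepts.
\end{theorem}

This section proves the lower bound, and Appendix~\ref{section:priors} proves the
upper bound. We describe the construction in general terms, because
Section~\ref{section:polynomials} uses it again.

Let $F$ be a class over a finite domain $\Y$ with two points $\bot,\top$ such that
$f(\bot)=0$ and $f(\top)=1$ for all $f\in F$. Let $q\ge2$, and let $\mu$ be a
distribution over $\Y$ with $\mu(f=1)=1/q$ for all $f\in F$. Define
$$
Q_f=\tfrac12\,\mu(\cdot\mid f=1)+\tfrac12\,\mu(\cdot\mid f=0)\;.
$$
We call $F$ a \emph{$(q,R)$-base class} if the following two conditions hold.
\begin{enumerate}
\item[(a)] $Q_f(g=1)\le\frac1{64}$ for all distinct $f,g\in F$.
\item[(b)] For every $h:\Y\to\{0,1\}$, at most $2^{-R}|F|$ concepts $f\in F$
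satisfy $d_{Q_f}(f,h)\le\frac14$.
\end{enumerate}
To check (b), put $\Delta_f=\Exp_\mu[h\mid f=1]-\Exp_\mu[h\mid f=0]$. Then
$d_{Q_f}(f,h)=(1-\Delta_f)/2$, so
\begin{equation}
\label{equation:advantage}
d_{Q_f}(f,h)\le\tfrac14\qquad\Longleftrightarrow\qquad\Delta_f\ge\tfrac12\;.
\end{equation}

\begin{proposition}[Projections as a base class]
\label{proposition:base-projections}
For $k\ge2$, the class $C_k$ is a $(64,\log(k/66))$-base class.
\end{proposition}

\begin{proof}
Take $\bot=0^k$ and $\top=1^k$. Under $\mu$, let the coordinates be independent
and equal to $1$ with probability $1/64$. Then $Q_f$ makes coordinate $f$
unbiased and leaves the others unchanged, as in \citet{GPS19}. This gives (a).

For (b) we use the orthogonality argument familiar from statistical query lower
bounds \citep{BFJKMR94}. Let $\sigma^2=\frac1{64}\cdot\frac{63}{64}$. The functions
$(f-\frac1{64})/\sigma$ are orthonormal under $\mu$ and have mean zero. Their inner
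products with $h$ are $\sigma\Delta_f$. Bessel's inequality gives
$\sigma^2\sum_f\Delta_f^2\le\operatorname{Var}_\mu(h)\le\frac14$. So at most
$1/\sigma^2<66$ concepts have $\Delta_f\ge\frac12$.
\end{proof}

Given a base class $F$ and an integer $s\ge1$, let $F^{(s)}$ be the class over
$\Y^s$ that consists of the concepts
$$
c_{j,f}(x)=f(x[j])\;,\qquad j\in\{1,\dots,s\},\quad f\in F\;.
$$
We call $j$ the \emph{block} of $c_{j,f}$. Note that $C_k^{(s)}=C_{sk}$. For
$a=(a_1,\dots,a_s)\in F^s$, let $Q_a=Q_{a_1}\times\dots\times Q_{a_s}$ and
$$
P_a=32\epsilon\cdot Q_a+(1-32\epsilon)\cdot
\operatorname{Uniform}\left(\{\bot,\top\}^s\right)\;.
$$
An example is \emph{hard} if it is drawn from the first component of this
mixture, and \emph{easy} otherwise.

\begin{lemma}[Learning when the distribution is known]
\label{lemma:known}
For every base class $F$, every $\epsilon\in(0,\frac1{64}]$ and every $a\in F^s$,
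we have $m^*(F^{(s)},P_a,\epsilon)=O(\log s+1/\epsilon)$.
\end{lemma}

\begin{proof}
The algorithm outputs a concept consistent with the sample, and prefers one of
the form $c_{j,a_j}$ if there is one. Let the target be $c_{j,f}$.

Fix $j'\ne j$. With probability at least $1/4$, an example is easy and has
$x[j]\ne x[j']$. Such an example refutes all of block $j'$. If $f\ne a_j$, then by
(a) an example refutes $c_{j,a_j}$ with probability at least
$32\epsilon(\frac12-\frac1{64})\ge15\epsilon$. So after $m$ examples, all these
refutations have occurred except with probability $s(3/4)^m+e^{-15\epsilon m}$.

Suppose that they have. If $f=a_j$, the output is the target. Otherwise the
output is $c_{j,g}$ for some $g\ne a_j$. It agrees with the target on easy
examples, so by (a) its error is at most $32\epsilon\cdot\frac2{64}=\epsilon$.
\end{proof}

\begin{theorem}[Learning with advice]
\label{theorem:tradeoff}
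Let $F$ be a $(q,R)$-base class, let $\epsilon\in(0,\frac1{64}]$, and let $\A$ be a
family of at most $2^b$ algorithms. Let $m$ be an integer such that for every
$a\in F^s$ some $A_a\in\A$ has $m(A_a,F^{(s)},P_a,4\epsilon)\le m$. Then
$$
\frac bs+(32\epsilon m+1)\log q+1\ge0.45\,R\;.
$$
\end{theorem}

The idea is that the advice is chosen before the target. Easy examples reveal the
block of the target cheaply, so an algorithm that knows $a$ has to look up only
one entry $a_j$. The advice, however, must serve all $s$ blocks, and some block
gets at most $b/s$ bits of it. The remaining information about $a_j$ has to come
from the rare hard examples. There is one complication: the other blocks of the
\emph{test} point might help to decode the advice. We pay for them as for one
more hard example. The accounting is a direct-sum argument in the style of
\citet{BJKS04}.

\begin{proof}[Proof of Theorem~\ref{theorem:tradeoff}]
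Choose $a$ uniformly from $F^s$. Given $a$, let $D$ consist of the following
independent parts:
\begin{itemize}
\item $m$ points from $P_a$, each point $x$ together with a flag that says whether
it is hard and with all $s$ labels $a_1(x[1]),\dots,a_s(x[s])$;
\item one more point $Z$ drawn from $Q_a$;
\item a random seed.
\end{itemize}
Let $W=(D,A_a)$.

We first bound the information in $W$. For all $f\in F$ and $y\in\Y$ we have
$Q_f(y)\le\frac q2\mu(y)$. Hence a hard point together with its labels has density
at most $q^s$ with respect to $(\mu\times\operatorname{Uniform}\{0,1\})^s$, and $Z$
has density at most $q^s$ with respect to $\mu^s$. The law of a flag does not
depend on $a$, and neither does the law of an easy point with its labels. Adding
up the divergences gives $I(a;D)\le(32\epsilon m+1)s\log q$. Since $A_a$ takes at
most $2^b$ values, $I(a;W)\le I(a;D)+b$. The entries of $a$ are independent, so
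there is a fixed index $j$ with
\begin{equation}
\label{equation:information}
I(a_j;W)\le\frac bs+(32\epsilon m+1)\log q\;.
\end{equation}

Next we use $W$ to build a short list for $a_j$. Run $A_a$ with the given seed on
the $m$ points and their $j$-th labels, and call the output $\widehat c$. Define
$h:\Y\to\{0,1\}$ by
$$
h(y)=\widehat c\,(Z[1],\dots,Z[j-1],y,Z[j+1],\dots,Z[s])\;.
$$
The function $h$ is determined by $W$. By (b), the list
$\Lambda=\{f\in F:d_{Q_f}(f,h)\le\frac14\}$ has at most $2^{-R}|F|$ elements.

Given $a$, the input of $A_a$ is a sample from $P_a$ labeled by $c=c_{j,a_j}$. So
with probability at least $9/10$ we have $d_{P_a}(c,\widehat c)\le4\epsilon$, which
implies $d_{Q_a}(c,\widehat c)\le\frac18$. Given $a$, the point $Z$ is independent
of $\widehat c$. Since $Q_a$ is a product distribution,
$$
\Exp\left[d_{Q_{a_j}}(a_j,h)\,\middle|\,a,\widehat c\right]=d_{Q_a}(c,\widehat c)\;.
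$$
Whenever the right side is at most $\frac18$, Markov's inequality shows that
$a_j\in\Lambda$ with conditional probability at least $1/2$. Thus
$\Pr[a_j\in\Lambda]\ge0.45$. Proposition~\ref{proposition:fano} gives
$I(a_j;W)\ge0.45R-1$, and comparing with \eqref{equation:information} completes
the proof.
\end{proof}

The same proof applies if $A_a$ is random and independent of $D$ given $a$, with
the success probability taken over $A_a$ as well. So the bound also covers advice
computed from a separate unlabeled sample of any size.

\begin{proof}[Proof of the lower bound in Theorem~\ref{theorem:projections}]
Let $\lambda=\log\frac n{b+1}$. If $\lambda<106$, then $\ell=O(1)$ and the bound
follows from $\Gamma_b\ge1$. Assume $\lambda\ge106$, so that $\ell\le\lambda+1$. Set
$$
s=1+\lfloor10b/\lambda\rfloor\le b+1\qquad\text{and}\qquad
k=\lfloor n/s\rfloor\ge2^{\lambda-1}\;.
$$
We embed $\{0,1\}^{sk}$ in $\{0,1\}^n$ by repeating the first coordinate. By
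Proposition~\ref{proposition:padding}, it is enough to bound the gap of
$C_{sk}=C_k^{(s)}$.

Let $\A$ be any family of at most $2^b$ algorithms, and let
$m=\max_a\min_{A\in\A}m(A,C_{sk},P_a,4\epsilon)$. We may assume $m<\infty$. We apply
Theorem~\ref{theorem:tradeoff} with $q=64$ and $R=\log(k/66)\ge\lambda-8$, and get
$$
\frac{\lambda}{10}+192\epsilon m+7\ge0.45(\lambda-8)\;.
$$
Hence $192\epsilon m\ge0.35\lambda-10.6\ge\lambda/4$. Together with
Lemma~\ref{lemma:known}, this gives
$$
\Gamma_b(C_n,\epsilon)=\Omega\left(\frac{\lambda/\epsilon}{\log s+1/\epsilon}\right)
=\Omega\left(\frac{\ell}{1+\epsilon\log s}\right)\;.
$$
It remains to check that $\log s=O(L)$. If $b+1\le\sqrt n$, then
$\lambda\ge\frac12\log n$ and $s\le1+20b/\log n$. Otherwise $\log n<2\log(b+1)$, and
so $\log s\le\log(b+1)=O(L)$.
\end{proof}

\section{Polynomials}
\label{section:polynomials}

In this section $\epsilon\in(0,\frac1{64}]$ is fixed, and implied constants may
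depend on it. There are two obvious kinds of advice: a cover, if it is small
enough to write down, and an unlabeled sample.
Proposition~\ref{proposition:two-kinds} in Appendix~\ref{section:covers} states
what they achieve. We show that in general no advice does better.

Let $d\ge64$ be even and let $q\ge64d^2$ be a prime power. Let
$\Y=\F_q^2\cup\{\bot,\top\}$. For each polynomial $p$ over $\F_q$ of degree less
than $d$, the class $G$ contains the indicator function of
$\{(u,p(u)):u\in\F_q\}\cup\{\top\}$.

\begin{proposition}[Polynomials as a base class]
\label{proposition:base-polynomials}
The class $G$ has VC dimension $d$ and is a $(q,\frac d4\log q)$-base class.
\end{proposition}

\begin{proof}
By interpolation, any $d$ points of $\F_q^2$ with distinct first coordinates are
shattered. No $d+1$ points are shattered, since two distinct graphs share fewer
than $d$ points.

Let $\mu$ be uniform on $\F_q^2$. Then $\mu(f=1)=1/q$ for all $f\in G$. For
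$g\ne f$,
$$
Q_f(g=1)\le\frac{d-1}{2q}+\frac{q}{2(q^2-q)}\le\frac dq\le\frac1{64}\;,
$$
which is (a).

For (b) we use the moment method for limited independence; see \citet{BR94}. Fix
$h$, let $p$ be a uniformly random polynomial of degree less than $d$, and let $f$
be its concept. Put
$$
S=\sum_{u\in\F_q}h(u,p(u))-q\Exp_\mu[h]=(q-1)\Delta_f\;.
$$
By \eqref{equation:advantage}, $d_{Q_f}(f,h)\le\frac14$ implies $S\ge q/4$. The values
$p(u)$ are uniform and $d$-wise independent. So $\Exp[S]=0$, and $\Exp[S^d]$ is the
same as for fully independent values. For those, Hoeffding's inequality gives the
tail bound $\Pr[|S|\ge z]\le2e^{-2z^2/q}$. Integrating it,
$$
\Exp[S^d]\le2\,(d/2)!\,(q/2)^{d/2}\le(dq/2)^{d/2}\;.
$$
By Markov's inequality, $\Pr[S\ge q/4]\le(8d/q)^{d/2}\le q^{-d/4}$.
\end{proof}

\begin{theorem}[Incompressibility of unlabeled data]
\label{theorem:polynomials}
Let $1\le s\le2^d$ and $C=G^{(s)}$. The class $C$ has $sq^d$ concepts, a domain $\X$
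of size $(q^2+2)^s$, and VC dimension between $d$ and $5d$. For a constant $\kappa$
that depends only on $\epsilon$,
$$
\Gamma_b(C,\epsilon)=
\begin{cases}
\Theta\left(\dfrac{d}{\log(2+b/\log|C|)}\right)&\text{if $b\le\frac1{50}\,d\log|\X|$,}\\[3mm]
\Theta(1)&\text{if $b\ge\kappa\,d\log|\X|$.}
\end{cases}
$$
\end{theorem}

For $s=1$, the gap thus falls from $\Theta(d)$ to $\Theta(1)$ while the advice
grows by a constant factor. The fall occurs at $b=\Theta(d\log q)$, which can be
arbitrarily large for a fixed $d$.

\begin{proof}
The VC dimension of $C$ is at least that of $G$. If $N\ge d$ points are shattered,
Sauer's lemma applied to each block gives $2^N\le s(eN/d)^d\le(2eN/d)^d$. This
forces $N<5d$.

The upper bounds follow from Proposition~\ref{proposition:two-kinds}. Its additive
term $1$ is absorbed in the first case, because there $b/\log|C|\le s\le2^d$.

For the lower bound, let $b\le\frac1{50}d\log|\X|$. Then $b<\frac1{20}sd\log q$, so
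$$
s'=1+\left\lfloor\frac{20b}{d\log q}\right\rfloor\le s\;.
$$
By Proposition~\ref{proposition:padding}, it is enough to bound the gap of
$G^{(s')}$. Theorem~\ref{theorem:tradeoff}, divided by $\log q$, gives
$$
\frac d{20}+32\epsilon m+2\ge0.45\cdot\frac d4\;,
$$
and so $32\epsilon m\ge\frac d{16}-2\ge\frac d{32}$. By Lemma~\ref{lemma:known}, the
gap is $\Omega(d/(1+\epsilon\log s'))$. Finally, $\log|C|\le2d\log q$, so
$s'\le1+40b/\log|C|$.
\end{proof}

\section{Hyperplanes}
\label{section:hyperplanes}

For $d\ge2$, let $H_d$ be the class of indicator functions of affine hyperplanes
in $\R^d$. Its VC dimension is $d$. For this class, one lower bound holds against
every finite family of algorithms.

\begin{theorem}[No finite advice is enough]
\label{theorem:hyperplanes}
For every finite family $\A$ of algorithms there is a distribution $P$ over $\R^d$
such that $m^*(H_d,P,\epsilon)\le4$ for all $\epsilon>0$, while
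$m(A,H_d,P,\frac13)\ge d$ for all $A\in\A$. Hence $\Gamma_b(H_d,\epsilon)\ge d/4$ for
all $b$ and all $\epsilon\le\frac1{12}$.
\end{theorem}

We put the positive examples on a random hyperplane and the negative examples
just above it. Fewer than $d$ points do not determine the hyperplane. If the
negative examples are close enough, none of the finitely many algorithms notices
the offset.

\begin{proof}
For $a\in[0,1]^d$ and $u\in\R^{d-1}$, let $t_a(u)=\langle a,(u,1)\rangle$. Let
$c_a\in H_d$ be the graph of $t_a$. For $\eta>0$, let $P_{a,\eta}$ be the law of
$$
\bigl(u,\;t_a(u)+\eta(1-y)v\bigr)\;,
$$
where $u\in[0,1]^{d-1}$, $y\in\{0,1\}$ and $v\in[0,1]$ are independent and uniform.
Almost surely, $c_a$ gives this point the label $y$.

Under $P_{a,\eta}$, the hyperplane $c_a$ has probability $1/2$ and every other
hyperplane has probability zero. Consider the algorithm that outputs $c_a$ if it
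sees a positive example, and the zero function otherwise. From four or more
examples, it has error zero with probability at least $15/16$ for every target.
So $m^*\le4$.

Now choose $a$ uniformly at random, and fix $A\in\A$. Give $A$ a sample of $d-1$
points labeled by $c_a$, generated from $(u_i,y_i,v_i)$ for $i=1,\dots,d-1$. Let $h$
be the output. For fresh $u_0$ and $v_0$, define
$$
\delta_\eta=\Pr_{u_0,v_0}\bigl[h(u_0,t_a(u_0))\ne h(u_0,t_a(u_0)+\eta v_0)\bigr]\;.
$$
These two points are a random positive and a random negative example. The error
of $h$ is therefore at least $(1-\delta_\eta)/2$. So error at most $\frac13$
requires $\delta_\eta\ge\frac13$, which has probability at most $3\Exp[\delta_\eta]$.

We claim that $\Exp[\delta_\eta]\to0$ as $\eta\to0$. Condition on the seed and on all
the variables $u_i,y_i,v_i$. Almost surely the $d$ vectors $(u_i,1)$ are linearly
independent. Then $\tau=(t_a(u_0),\dots,t_a(u_{d-1}))$ is uniform on a
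parallelepiped of positive volume. For $z\in\R^d$, let $\psi(z)$ be the prediction
of $A$ at $(u_0,z_0)$ given the labeled points $((u_i,z_i),y_i)$, $i=1,\dots,d-1$.
The two predictions above are $\psi(\tau+\eta w)$ and $\psi(\tau+\eta w')$, for
vectors $w,w'\in[0,1]^d$ that depend on neither $a$ nor $\eta$. The function $\psi$
is bounded and measurable, and translation is continuous in
$L^1_{\mathrm{loc}}(\R^d)$. Hence the probability over $\tau$ that the two
predictions differ tends to zero. The claim follows by dominated convergence.

Since $\A$ is finite, we can fix $\eta$ so that the success probabilities of all
its members, averaged over $a$, sum to less than $9/10$. Then for some $a$, every
$A\in\A$ reaches error $\frac13$ from $d-1$ examples with probability less than
$9/10$. We take $P=P_{a,\eta}$.
\end{proof}

For fixed $\epsilon$, the theorem is tight in two ways. ERM alone has gap $O(d)$,
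and a countable family has gap $O(1)$, as we show at the end of
Appendix~\ref{section:covers}.

\section{Conclusion and open problems}
\label{section:conclusion}

The $\Omega(\log n)$ gap for projections is not a consequence of using a single
algorithm. At accuracy $1/\log n$ it holds against $2^{n^{0.99}}$ algorithms at
once, and $2^{\Theta(n)}$ algorithms are needed to remove it. For other classes,
the learner must keep as many bits as an unlabeled sample contains. Three
questions remain.

First, Theorem~\ref{theorem:polynomials} is tight only for fixed $\epsilon$. We do
not know how the number of bits needed for a constant gap depends on $\epsilon$,
in terms of the VC dimension and the size of the domain.

Second, our upper bounds lose a factor $4$ in accuracy. How much advice is needed
if both learners must reach the same accuracy?

Third, the algorithms of Appendix~\ref{section:priors} rely on the target being in
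the class. We do not know whether $O(n)$ bits give a constant gap for every class
of $n$ concepts and every $\epsilon$ in the agnostic model.

\appendix

\section{Advice from covers and samples}
\label{section:covers}

In both appendices we abbreviate $m^*=m^*(C,P,\epsilon)$, and $B$ is an algorithm
that attains this value. The \emph{ratio} of a family $\A$ at $P$ is
$\min_{A\in\A}m(A,C,P,4\epsilon)/m^*$. The first part of the next lemma is due to
\citet{BI91}, and the second is the usual two-point bound.

\begin{lemma}[Packings and distances]
\label{lemma:packing}
Suppose that $m^*<\infty$.
\begin{enumerate}
\item[(i)] A set of concepts with pairwise distances greater than $2\epsilon$ has at
most $2^{m^*+1}$ elements. Hence $C$ contains a $2\epsilon$-cover of at most this
size.
\item[(ii)] If $c,c'\in C$ and $d_P(c,c')>2\epsilon$, then $d_P(c,c')>1/(2m^*)$.
\end{enumerate}
\end{lemma}

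\begin{proof}
For (i), fix the seed and $m^*$ unlabeled points. Then $B$ has at most $2^{m^*}$
possible outputs, and each is within $\epsilon$ of at most one member of the set.
So the success probabilities for these targets sum to at most $2^{m^*}$, and each
is at least $9/10$. A maximal such set is a $2\epsilon$-cover.

For (ii), run $B$ for both targets with the same points and seed. With probability
at least $4/5$ both runs succeed, and then the two labelings must differ. They
differ with probability at most $m^*d_P(c,c')$.
\end{proof}

\begin{lemma}[Sending a cover]
\label{lemma:cover}
Let $|C|=n\ge2$ and $t=\lfloor b/\log(n+1)\rfloor$. There is a family of fewer than
$2^b$ algorithms whose ratio is $O(1/\epsilon)$ at every $P$ with $2^{m^*+1}\le t$.
\end{lemma}

\begin{proof}
Take ERM over each non-empty subset of $C$ of size at most $t$. There are fewer
than $(n+1)^t\le2^b$ such subsets. By Lemma~\ref{lemma:packing}(i), one of them is a
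$2\epsilon$-cover of size at most $2^{m^*+1}$. Apply Theorem~\ref{theorem:erm} with
$\gamma=4\epsilon$.
\end{proof}

\begin{proposition}[Two kinds of advice]
\label{proposition:two-kinds}
Let $C$ have VC dimension $d\ge1$ and a finite domain $\X$. Then
$$
\Gamma_b(C,\epsilon)=O\left(1+\frac d{\log(2+b/\log|C|)}\right)\;,
$$
and $\Gamma_b(C,\epsilon)=O(1)$ if $b\ge\kappa\,d\log|\X|$. Here $\kappa$ and the implied
constants depend only on $\epsilon$.
\end{proposition}

\begin{proof}
We use standard VC bounds; see \citet{AB99}. For the first claim, add ERM over all
of $C$ to the family of Lemma~\ref{lemma:cover}. If $2^{m^*+1}\le t$, the ratio is
$O(1)$. Otherwise $m^*=\Omega(\log(2+b/\log|C|))$, and ERM over $C$ needs $O(d)$
examples.

For the second claim, we use one algorithm for each sequence $S$ of
$N=O(d/\epsilon^2)$ points, so $|\X|^N$ algorithms in all. The algorithm for $S$ runs
ERM over a maximal set $C_S\subseteq C$ whose pairwise empirical distances on $S$
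exceed $5\epsilon/2$. By uniform convergence for the symmetric differences of
concepts, for every $P$ there is an $S$ on which all empirical distances between
concepts are within $\epsilon/2$ of $d_P$. For this $S$, the set $C_S$ is a
$3\epsilon$-cover, and $|C_S|\le2^{m^*+1}$ by Lemma~\ref{lemma:packing}(i). By
Hoeffding's inequality, $O(m^*/\epsilon^2)$ labeled examples estimate the errors of
all members of $C_S$ to within $\epsilon/2$ with probability at least $9/10$. The
output then has error at most $4\epsilon$.
\end{proof}

The last step also gives the countable family for hyperplanes. Under any
distribution over $\R^d$, each Borel set is within distance $\epsilon$ of a finite
union of boxes with rational corners. By Lemma~\ref{lemma:packing}(i), at most
$2^{m^*+1}$ such unions form a $3\epsilon$-cover. So the ERM algorithms over finite
sets of such unions have ratio $O(1/\epsilon^2)$ at every distribution.

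\section{Advice from priors}
\label{section:priors}

This appendix proves the upper bound of Theorem~\ref{theorem:projections}. Let $C$
be any class of $n\ge2$ concepts. All implied constants are absolute. We first find
a prior on $C$ whose posterior works for every target. We then compress it in two
ways, by rounding and by sampling.

Fix $P$, and let $X_1,X_2,\dots$ be independent points from $P$. Let $V_m(c)$ be the
set of concepts that agree with $c$ on $X_1,\dots,X_m$. Call a concept \emph{near}
$c$ if it is within distance $2\epsilon$ of $c$, and \emph{far} from $c$ otherwise.
For a distribution $\pi$ on $C$ with full support, define
$$
\far_c(\pi,m)=\Exp\left[\frac{\pi(\{c'\in V_m(c):\text{$c'$ is far from $c$}\})}{\pi(V_m(c))}\right]\;.
$$

\begin{lemma}[One prior for all targets]
\label{lemma:prior}
Let $M$ be the least power of two with $M\ge20m^*$. There is a distribution $\pi$ on
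$C$ such that for all $c\in C$ and all integers $i\ge0$,
$$
\pi(c)\ge\frac1{2n}\;,\qquad
\far_c(\pi,2^iM)\le\frac1{50}\;,\qquad
\Exp\left[\frac1{\pi(V_M(c))}\right]\le4\cdot2^M\;.
$$
\end{lemma}

\begin{proof}
We first bound averages over targets. Let $\pi$ be any distribution with full
support, let $m\ge m^*$, and put $k=\lfloor m/m^*\rfloor$. Draw $c$ from $\pi$, and draw
$c'$ from $\pi$ conditioned on $V_m(c)$. Run $B$ with independent seeds on $k$
disjoint groups of $m^*$ of the points $X_1,\dots,X_m$, labeled by $c$. These are
also the labels of $c'$. Given the points and the seeds, each of $c$ and $c'$ has
law $\pi$.

If $c'$ is far from $c$, no output is within $\epsilon$ of both. So for one of the two
targets, at least half of the runs fail. For a fixed target this has probability
at most $2^k10^{-k/2}\le(2/3)^k$. Therefore
\begin{equation}
\label{equation:average}
\sum_c\pi(c)\far_c(\pi,m)\le2\,(2/3)^{\lfloor m/m^*\rfloor}\;.
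\end{equation}
Moreover, $\sum_c\pi(c)/\pi(V_M(c))$ is the number of labelings of $X_1,\dots,X_M$ by
$C$, which is at most $2^M$. Define
$$
\varphi_c(\pi)=\sum_{i=0}^\infty\far_c(\pi,2^iM)
+\frac1{200\cdot2^M}\Exp\left[\frac1{\pi(V_M(c))}\right]\;.
$$
The two bounds give
$\sum_c\pi(c)\varphi_c(\pi)\le4(2/3)^{20}+\frac1{200}\le\frac1{100}$.

To pass from the average to every target, we use a fixed point as in
\citet{Nash51}. For any distribution $\rho$ on $C$, let
$\pi_\rho(c)=\frac12\rho(c)+\frac1{2n}$. Since $\rho\le2\pi_\rho$,
\begin{equation}
\label{equation:rho}
\sum_c\rho(c)\varphi_c(\pi_\rho)\le\frac1{50}\;.
\end{equation}
Each term of $\varphi_c(\pi_\rho)$ is continuous in $\rho$. The series converges
uniformly, by \eqref{equation:average} and $\pi_\rho(c)\ge\frac1{2n}$. Thus
$g_c(\rho)=\max\{0,\varphi_c(\pi_\rho)-\frac1{50}\}$ is continuous. By Brouwer's
theorem, the map
$$
\rho\mapsto\frac{\rho+g(\rho)}{1+\sum_cg_c(\rho)}
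$$
has a fixed point $\rho$. It satisfies $g(\rho)=\bigl(\sum_cg_c(\rho)\bigr)\rho$. If
$g(\rho)\ne0$, then $\varphi_c(\pi_\rho)>\frac1{50}$ on the whole support of $\rho$,
contrary to \eqref{equation:rho}. So $\varphi_c(\pi_\rho)\le\frac1{50}$ for all $c$, and
$\pi_\rho$ has the three required properties.
\end{proof}

\begin{lemma}[Rounding the prior]
\label{lemma:rounding}
Let $b\ge0$ and $\ell=\log(2+\frac n{b+1})$. There is a family of at most $2^b$
algorithms whose ratio at every $P$ is
$$
O\left(1+\frac{\ell}{\max\{1,\epsilon m^*\}}\right)\;.
$$
\end{lemma}

\begin{proof}
Let $t$ be the largest integer in $\{1,\dots,n\}$ with $\binom{n+t-1}{t-1}\le2^b$, and
let $K=1+2n/t$. We claim that $\log K=O(\ell)$. This is clear if $t=n$. Otherwise
$2^b<\binom{n+t}{t}\le(eK)^t$. Then $b+1\le t\log(2eK)$, so
$\frac n{b+1}\ge\frac{K-1}{2\log(2eK)}$, and the claim follows.

The family has one algorithm $A_w$ for each $w:C\to\{1,2,\dots\}$ with
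$\sum_c(w(c)-1)\le t-1$. There are $\binom{n+t-1}{t-1}$ such functions. Given $m\ge2$
examples, $A_w$ takes the largest power of two $M'\le m/2$ and finds the set $V$ of
concepts consistent with the first $M'$ examples. It draws $\lceil8K\rceil$
candidates independently from $V$, with probabilities proportional to $w$. It then
runs ERM over the candidates on the remaining examples.

Given $P$, take $M$ and $\pi$ from Lemma~\ref{lemma:prior} and put
$w(c)=\lceil t\pi(c)\rceil$. Then $\sum_c(w(c)-1)<t$, so $A_w$ is in the family. Since
$\pi(c)\ge\frac1{2n}$,
\begin{equation}
\label{equation:rounding}
t\pi(c)\le w(c)\le t\pi(c)+1\le Kt\pi(c)\;.
\end{equation}

Let $m\ge2M$, so that $M'=2^iM$ for some $i\ge0$. By Markov's inequality, except with
probability $0.04$, the concepts near the target carry at least half of the
$\pi$-mass of $V$. By \eqref{equation:rounding}, they then carry at least a
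$\frac1{2K}$ fraction of its $w$-weight. So, except with a further probability
$e^{-4}<0.02$, some candidate is near the target.

Now apply Theorem~\ref{theorem:erm} with $\delta=0.04$ and
$\gamma=\max\{4\epsilon,\frac1{2m^*}\}$. With $O(\log(K)/\gamma)$ remaining examples, the
output is a concept within distance $\gamma$ of the target. By
Lemma~\ref{lemma:packing}(ii), it is then within distance $4\epsilon$. The total
failure probability is at most $1/10$. Hence
$m(A_w,C,P,4\epsilon)=O(m^*+\ell\min\{m^*,1/\epsilon\})$.
\end{proof}

\begin{lemma}[Sampling the prior]
\label{lemma:sampling}
If $n$ exceeds an absolute constant, there is a family of at most $2^{\sqrt n-1}$
algorithms whose ratio is at most $40$ at every $P$ with $m^*\le\frac1{160}\log n$.
\end{lemma}

\begin{proof}
An algorithm in the family is given by a positive integer $M\le\frac14\log n$ and by
$r=\lceil200\ln n\rceil$ lists of $200\cdot2^M$ concepts each. It picks one of the lists
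at random and outputs the first entry consistent with the first $M$ examples. If
there is none, it outputs the zero function. The number of such algorithms is
$2^{O(n^{1/4}\log^2n)}\le2^{\sqrt n-1}$.

Given $P$, take $M$ and $\pi$ from Lemma~\ref{lemma:prior}. Then
$M\le40m^*\le\frac14\log n$. Draw all entries of the lists independently from $\pi$,
and fix a target $c$. A list has no consistent entry with probability
$$
\Exp\left[(1-\pi(V_M(c)))^{200\cdot2^M}\right]
\le\frac1{200\cdot2^M}\Exp\left[\frac1{\pi(V_M(c))}\right]\le\frac1{50}\;.
$$
Given the points, and given that a consistent entry exists, the first one has law
$\pi$ conditioned on $V_M(c)$. So a random list fails to produce a concept near $c$
with probability at most $\frac1{50}+\far_c(\pi,M)\le0.04$.

We fix the lists by the argument of \citet{Newman91}. The failure probabilities of
the $r$ lists for the target $c$ are independent random variables in $[0,1]$ with
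mean at most $0.04$. By Hoeffding's inequality, their average exceeds $0.1$ with
probability at most $e^{-2r(0.06)^2}<1/n$. Hence some choice of the lists works for
all $n$ targets.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theorem:projections}]
For $b=0$ we have $L=1$, and the bound follows from Lemma~\ref{lemma:rounding}. The
gap does not increase with $b$, and the claimed bound is $\Theta(1)$ for all
$b\ge n$. So assume $1\le b\le n$, which gives $L\le2\log n$.

We take the union of two families of at most $2^{b-1}$ algorithms each. The first
is from Lemma~\ref{lemma:rounding} with $b-1$ bits, which changes $\ell$ by at most a
constant factor. If $b\le\sqrt n$, the second is from Lemma~\ref{lemma:cover} with
$b-1$ bits. If $b>\sqrt n$, the second is from Lemma~\ref{lemma:sampling}, or is
empty if $n$ is too small for that lemma.

Fix $P$, and let $\alpha>0$ be a sufficiently small absolute constant. If
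$m^*\ge\alpha L$, the first family has the claimed ratio. So assume $m^*<\alpha L$.
Since $m^*\ge1$, we have $L>1/\alpha$, and hence both $L$ and $n$ are large.

Case 1: $b>\sqrt n$. Here $m^*<2\alpha\log n\le\frac1{160}\log n$, so the second family
has ratio at most $40$.

Case 2: $b\le\sqrt n$. Here
$\lfloor(b-1)/\log(n+1)\rfloor\ge2^{L/2}\ge2^{m^*+1}$, so the second family has ratio
$O(1/\epsilon)$. The first has ratio $O(\ell)$. In this case
$\ell=\Omega(\log n)=\Omega(L)$, and therefore
$$
\min\left\{\ell,\frac1\epsilon\right\}
=O\left(\ell\cdot\min\left\{1,\frac1{\epsilon L}\right\}\right)
=O\left(\frac\ell{1+\epsilon L}\right)\;.
$$
This completes the proof.
\end{proof}

\end{document}
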